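# Shared Representations and Zero-Shot Routing in Gated Linear Networks: Depth Decides the Neural Race

Claude

*Autonomous unpublished manuscript*

## Abstract

We study routing with gated deep linear networks, a tractable model of how one representation comes to serve many domains. The *neural race reduction* of Saxe et al. (2022) describes training by one scalar equation per task mode and predicts that the most widely shared pathway wins. It was derived for initial weights that are already aligned and shared, and its validity for random weights has rested on simulations. We prove it for wide networks of depth $\ge 3$ with small Gaussian initialization, assuming that all domains are sampled equally often and that the trained routes are connected. We show that (a) every route, trained or not, follows the scalar equations up to an explicit error, and (b) all less shared pathways stay near their initial scale. Two trained routes per domain suffice, at an initialization scale inverse polynomial in the number of domains. We also identify two limits of the prediction. At depth 2 the same task needs an exponentially small initialization. At any fixed width, the shared pathway of a deep network loses with a probability that does not vanish with the initialization scale.

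## 1 Introduction

Networks trained on several domains often handle combinations of domains that never occurred in training. A multilingual model, for instance, can translate between two languages without having seen that pair (Johnson et al., 2017). This ability is usually attributed to a representation shared by all domains. An overparameterized network could also fit each training pair separately, so the sharing must come from the training dynamics.

Saxe et al. (2022) introduced a testbed for this question. There are $M$ encoders, $M$ decoders and a common middle layer. Each example activates one encoder and one decoder, and only some of the $M^2$ *routes* are trained. If the initial weights are aligned with the data and identical across domains, gradient flow reduces to one scalar equation per task mode. Pathways that serve more routes learn faster in these equations. This led to the *neural race* hypothesis: when several pathways coexist, the most shared one dominates.

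That calculation starts from the shared representation whose emergence is to be explained. Saxe et al. observe that small random weights follow the same curves, and ask in their Section 4.2, "Why are shared representations favored under the dynamics?" Their answer compares speeds between networks that are each assumed to be aligned. Their simulations also show reliable zero-shot transfer only once about 40% of the routes are trained. Later work adopts alignment as an explicit assumption (Jarvis et al., 2025).

We approach the problem through an idea of Shin and Yun (2026). In deep matrix completion, they isolate components whose dynamics are coupled through one common residual. Eliminating that residual gives a conservation law, under which the leading component takes everything at depth $\ge3$, while no such collapse occurs at depth 2. We show that a wide, randomly initialized routing network has a similar structure. It splits into statistically identical components that run on a common clock at different speeds.

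We address the following questions:

- *Does gradient flow from small random weights follow the reduction, and does the most shared pathway win?*
- *How many routes must be trained, and how does the answer depend on depth?*
- *Is small initialization alone enough to decide the race?*

Section 3.1 illustrates the mechanism with two scalar pathways. Section 3.2 proves the reduction and the race hypothesis for wide networks of every depth $L\ge3$. Section 4 shows what fails at depth 2 and at fixed width. Appendix A discusses further related work.

## 2 Problem Setting

There are $M\ge2$ input domains and $M$ output domains. The route $e=(j,i)$ sends input domain $i$ to output domain $j$. All routes carry the same regression task.

As in Saxe et al. (2022), the input and input-output correlation matrices are mutually diagonalizable. We rotate each domain so that the input correlation is $\Sigma=\mathrm{diag}(d_k)\succ0$ and the best linear predictor $F^*$ is diagonal, with nonzero entries $\sigma_1,\dots,\sigma_r>0$. The *scalar task* has one input, one output and $\sigma_1=d_1=1$.

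Routes are weighted by a doubly stochastic matrix $\Pi\in\mathbb R^{M\times M}$, so all domains are sampled equally often. Route $e$ is *trained* if $\Pi_e>0$.

The network is a sum of $n\ge1$ pathways of depth $L$ and width $h$. Pathway $a\in\{0,\dots,n-1\}$ is gated on for a set of routes $E_a$. It has encoders $V_i^a$, middle layers $W_2^a,\dots,W^a_{L-1}\in\mathbb R^{h\times h}$ and decoders $U_j^a$. Pathway $0$ is the *shared pathway* and is on for all routes. The others are its *competitors*. The outputs and the loss are

$$
F_{ji}=\sum_{a:\,(j,i)\in E_a}U_j^aW_{L-1}^a\cdots W_2^aV_i^a,\qquad 
\mathcal L=\frac12\sum_{j,i}\Pi_{ji}\,\big|(F_{ji}-F^*)\Sigma^{1/2}\big|^2 .
$$

Here $|\cdot|$ is the Frobenius norm. We write $\|\cdot\|$ for the operator norm and $s_2(\cdot)$ for the second singular value. All weights start i.i.d. $\mathcal N(0,\alpha^2/h)$, a law that the rotations above preserve, and follow gradient flow on $\mathcal L$.

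The reduction assumes instead that the competitors vanish and that the shared pathway is diagonal, balanced and identical across domains. Its middle layers then have entries $b_k$, its encoders and decoders have entries $b_k/\sqrt M$, and every route outputs $F^{\rm red}$, where

$$
\dot b_k=d_k\,b_k^{L-1}\Big(\sigma_k-\frac{b_k^L}{M}\Big),\qquad F^{\rm red}=\mathrm{diag}\big(b_1^L/M,\dots,b_r^L/M,0,\dots\big). \tag{1}
$$

For $L=3$ this is the balanced case of the scalar equation of Saxe et al. (2022), up to the unit of time.

**Definition 1 (Gap).** Let $\Pi^a$ be $\Pi$ with the entries outside $E_a$ set to zero. The *gap* is

$$
\varepsilon=1-\max\Big\{s_2(\Pi),\ \max_{a\ge1}\|\Pi^a\|\Big\}.
$$

When $\varepsilon>0$, we set $Q=nM/\varepsilon\ge2$.

By the Perron–Frobenius theorem, $\varepsilon>0$ exactly when the bipartite graph of trained routes is connected and each competitor misses at least one trained route. A running example is the *band* $\Pi=\frac1K\sum_{\delta=0}^{K-1}S^\delta$, where $S$ is the cyclic shift. It trains each domain on $K$ routes.

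## 3 Shared Representations Induced by a Common Clock

### 3.1 Warm-up: A Race Between Two Scalar Pathways

Consider two balanced scalar pathways with layer sizes $x$ and $y$. Both start at $\alpha$ and are driven by the same residual $g(t)$, at speeds $1$ and $\lambda<1$:

$$
\dot x=g\,x^{L-1},\qquad \dot y=\lambda g\,y^{L-1}.
$$

Following Shin and Yun (2026), we eliminate $g$.

**Depth 2.** Here $y=\alpha^{1-\lambda}x^\lambda$. The slower pathway stays small only if $\alpha$ is exponentially small in $1/(1-\lambda)$.

**Depth $\ge3$.** Now $y^{2-L}-\lambda x^{2-L}$ is conserved, so at all times

$$
y\le\alpha\,(1-\lambda)^{-1/(L-2)}. \tag{2}
$$

The faster pathway would blow up at a finite value of the clock $\int g\,dt$. The clock never reaches that value, and this freezes the slower pathway near its initial scale.

### 3.2 Deep Wide Networks Follow the Reduction

A random network is neither diagonal nor balanced, and its domains start with nearly orthogonal representations. Nevertheless, it behaves like the shared network (1) started at a universal multiple of $\alpha$.

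**Theorem 3.1.** *Fix $L\ge3$ and the task. There is a constant $\kappa>0$ depending only on $L$, and a constant $C$ depending only on $L$ and the task, with the following property. Take any $M$, $\Pi$ and family of pathways with $\varepsilon>0$, and any $0<\alpha\le Q^{-C}$. Solve (1) from $b_k(0)=\kappa\alpha$. With probability tending to one as $h\to\infty$, the following hold for all $0\le t\le\alpha^{1-L}$.*

- ***Reduction.*** *On every route, trained or not,*
$$\|F_{ji}(t)-F^{\rm red}(t)\|\le Q^C\alpha^2\log(1/\alpha).$$
*At $t=\alpha^{1-L}$ the same bound holds with $F^*$ in place of $F^{\rm red}(t)$.*
- ***Sharing.*** *Any two encoders of the shared pathway, and any two of its decoders, differ by at most $Q^C\alpha$ in operator norm.*
- ***Race.*** *Each competitor contributes at most $Q^C\alpha^L$ to each route.*

The proof is in Appendix B. The modes of (1) are learned at times of order $\alpha^{2-L}$, so the horizon covers all learning stages. The task may have any rank, with repeated or widely separated singular values.

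At large width, the task modes occupy orthogonal hidden subspaces. Within one mode, each singular pair of each $\Pi^a$ generates a scalar-input, scalar-output network, which we call a *chain*. All chains have the same initial state up to isometry, and each runs at a speed equal to its singular value. The unique fastest chain belongs to the uniform singular vectors of $\Pi$, so it treats all domains alike. The bound (2) freezes all the others. This is why sharing is favored.

**Corollary 3.2.** *Let $L\ge3$ and $n=1$, and let $\Pi$ be the band with $K=2$. There is a constant $C'$, depending only on $L$ and the task, such that the following holds for $\alpha=M^{-C'}$. With probability tending to one as $h\to\infty$, all $M^2$ routes have error at most $1/M$ at time $\alpha^{1-L}$.*

Indeed, here $\varepsilon=1-\cos(\pi/M)\ge M^{-2}$, so $Q\le M^3$. A fraction $2/M$ of the routes therefore suffices, and the 40% figure is not a threshold of the small-initialization dynamics.

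**Remark.** Connectivity is necessary in this regime. The argument of Lemma B.2 also separates the connected components of the route graph. As $h\to\infty$, routes between different components output zero.

## 4 Understanding the Roles of Depth and Width

### 4.1 Depth 2: Transfer Stays Local

Without a middle layer, routes interact only through a common encoder or decoder. Information must then travel along the route graph, and it does not travel far.

**Theorem 4.1.** *Let $L=2$, $n=1$ and $0<\alpha\le1$, and take the scalar task on the band with $K\le M$. Fix any $t_0<\infty$. With probability tending to one as $h\to\infty$, for all $t\le t_0$ and each input domain $i$,*

$$
\#\{j:\ |F_{ji}(t)|\ge1/2\}\le 11K\log(4M/\alpha^2).
$$

The proof is in Appendix C.1. To serve half of the routes, a depth-2 network must train a fraction $K/M\ge1/(22\log(4M/\alpha^2))$ of them. For $K=2$ this forces $\alpha\le2\sqrt M\,e^{-M/88}$. By Corollary 3.2, one shared middle layer replaces this exponential requirement by a polynomial one.

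### 4.2 Fixed Width: The Faster Pathway Can Lose

If the two pathways of Section 3.1 start at different sizes and $L\ge3$, the slower one wins when $\lambda y(0)^{L-2}>x(0)^{L-2}$. Shrinking both initial sizes does not change this comparison. Large width removes the fluctuations in initial size, and some such condition is needed.

**Theorem 4.2.** *Let $L\ge3$, take the scalar task, and fix $h$, $M$ and $\Pi$. Let the competitors consist of one pathway with $E_a=\{e\}$ for each trained route $e$. There are $p_0,C,\alpha_0>0$ such that the following holds for every $0<\alpha\le\alpha_0$. With probability at least $p_0$, the training loss falls below $C\alpha^2$, while every untrained route satisfies $|F_{ji}(t)|\le C\alpha^L$ for all $t\ge0$.*

The proof is in Appendix C.2. Thus the race hypothesis is false as a statement about vanishing initialization alone.

## 5 Conclusion

The neural race reduction is correct for wide routing networks of depth at least three with small Gaussian initialization. The most shared pathway wins, and connectivity of the trained routes is the condition for zero-shot transfer. Depth makes an inverse polynomial initialization scale sufficient, and width makes the outcome deterministic.

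Theorem 3.1 takes the width to infinity at fixed $\alpha$ and gives no explicit bound on the required width. It also assumes fixed gates and equally sampled domains. Removing these restrictions remains open.

## A Further Related Works

### A.1 Reductions and Competing Pathways

Reductions to scalar equations from aligned weights go back to Saxe et al. (2014). Atanasov et al. (2022) and Martin et al. (2026) study how alignment arises in ungated networks. Shi et al. (2022) show that depth makes parallel linear pathways compete for features. In routing, one must additionally show that separately initialized encoders and decoders agree across domains, including on routes that the loss never sees.

### A.2 Small Initialization and Wide Limits

Gissin et al. (2020) show that incremental learning in diagonal models needs exponentially small initialization at depth 2, but only polynomially small initialization at greater depth. Shin and Yun (2026) obtain exact limits for block-diagonal matrix completion from a deterministic family of initializations. Our common clock comes from their analysis, and Appendix C.1 uses their device of an invariant commutative family. Their components differ in initial size, whereas ours differ in speed and arise from Gaussian weights.

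Li et al. (2021) and Jacot et al. (2021) describe low-rank dynamics from vanishing initialization. They treat the first escape from the origin, and leave later stages conditional or conjectural. Theorem 3.1 covers all stages of the routing problem with explicit errors, in the regime of large width.

Chizat et al. (2024) and Bordelon and Pehlevan (2025) derive wide limits of deep linear networks. Appendix B.1 follows the approach of the former. The conservation of layer imbalance used below is standard (Arora et al., 2018).

## B Proof for Section 3

### B.1 The Wide Limit

This subsection holds for all $L\ge2$. We use two standard facts about independent $h\times h$ matrices with i.i.d. $\mathcal N(0,1/h)$ entries.

- The normalized trace of any fixed product of these matrices and their transposes converges in probability to a constant (see Mingo and Speicher, 2017).
- Each has operator norm at most $3$ with probability tending to one (Davidson and Szarek, 2001).

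Fix a pathway. A *seed* is a column of one of its encoders, or a row of one of its decoders, at time $0$. A *word* is a composable, possibly empty, product of its initial middle layers and their transposes. The seeds are independent isotropic Gaussian vectors, independent of the words. Hence, for words $\omega,\omega'$ and seeds $x,x'$ with $\omega x$ and $\omega'x'$ in the same layer,

$$
\langle\omega x,\omega'x'\rangle\ \longrightarrow\ \mathbf 1\{x=x'\}\,\alpha^2\lim_{h\to\infty}h^{-1}\mathrm{tr}(\omega^\top\omega')\quad\text{in probability.} \tag{3}
$$

Use the right side as an inner product on formal linear combinations of the symbols $\omega x$. Discarding null vectors and completing gives a Hilbert space for each hidden layer. The initial middle layers act on these spaces with norm at most $3\alpha$. This defines the *limit network*. By (3), it has three properties.

**(P1)** Each hidden space is the orthogonal sum of the subspaces generated by the individual seeds. The initial middle layers and their adjoints respect this decomposition.

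**(P2)** The same holds after an orthogonal change of basis among the encoder seeds, or among the decoder seeds.

**(P3)** One encoder seed and one decoder seed together generate a scalar-input, scalar-output network, which we call a chain. Up to isometry its initial state is $\alpha\zeta(0)$, where $\zeta(0)$ depends only on $L$.

Gradients have finite rank, so gradient flow is well defined on Hilbert–Schmidt perturbations of the limit network. From now on, $|\cdot|$ also denotes the Hilbert–Schmidt norm. For finite and limit networks alike, Cauchy–Schwarz gives

$$
|\theta(t)-\theta(t')|\le\sqrt{(t-t')\,\mathcal L(\theta(t'))}\qquad(t\ge t'). \tag{4}
$$

In particular, solutions are global.

**Lemma B.1.** *Fix $\alpha$ and $t_0$. The output of each pathway on each route converges in probability, uniformly on $[0,t_0]$, to that of the limit flow. So do the inner products among encoder columns and among decoder rows.*

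*Proof.* With probability tending to one, the initial operator norms and the initial loss are bounded independently of $h$. By (4), so are the operator norms on $[0,t_0]$. On such bounded sets, the polynomial vector field is bounded and Lipschitz with constants independent of $h$. Euler's scheme with $N$ steps therefore approximates both the finite flow and the limit flow within $O(1/N)$, uniformly in $h$.

Each Euler iterate adds finitely many terms built from vectors $\omega x$, with coefficients that are polynomials in their inner products. For fixed $N$, the quantities in the lemma are thus fixed polynomials in finitely many inner products. They converge by (3). Let $h\to\infty$ and then $N\to\infty$. ∎

**Lemma B.2.** *The limit flow is a direct sum of independent flows, one for each task coordinate $k$. Coordinates $k>r$ do not move and output zero.*

*Proof.* Group the summands in (P1) by the task coordinate of their seed. Suppose that all weights respect this decomposition. Then every $F_{ji}$ is diagonal, and so is every residual $(F^*-F_{ji})\Sigma$. The gradient therefore respects the decomposition too, and its $k$-th summand depends only on the $k$-th summand of the weights. Uniqueness of solutions gives the first claim. For $k>r$, the target and the initial output both vanish, so the gradient vanishes. ∎

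### B.2 A Single Chain

Let $L\ge3$. In B.2 and B.3, constants in $O(\cdot)$ depend only on $L$. Let $w$ be the output of a chain, and let $\zeta(\tau)$ solve $\zeta'=\nabla w(\zeta)$ from the state $\zeta(0)$ in (P3).

**Lemma B.3.** *The solution $\zeta$ blows up at a finite time $T$. Put*

$$
\hat b(\tau)=\big((L-2)(T-\tau)\big)^{-1/(L-2)},\qquad \kappa=\hat b(0).
$$

*On $[0,T)$ we have $w=\hat b^L+O(\hat b^{L-2})$. Every layer has squared operator norm at most $\hat b^2+O(1)$ and lies within operator distance $O(1)$ of a rank-one operator.*

*Proof.* Write the layers as $W_1,\dots,W_L$ and put $m=\|W_L\|^2$. We have $m'=2w$ and $w'=|\nabla w|^2$. By (3), $m(0)=1$, $w(0)=0$ and $w'(0)\ge|W_{L-1}\cdots W_1|^2=1$. So $w>0$ for $\tau>0$, and $m$ increases.

The operators $D_l=W_{l+1}^*W_{l+1}-W_lW_l^*$ are conserved and have norm $O(1)$. This gives $\|W_l\|^2\le m+O(1)$. It also gives $s_2(W_{l+1})^2\le s_2(W_l)^2+O(1)$, where $s_2$ is the operator distance to rank one. Since $W_1$ has rank one, the last claim follows.

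Substituting $W_lW_l^*=W_{l+1}^*W_{l+1}-D_l$ shows by induction on $l$ that

$$
(W_l\cdots W_1)(W_l\cdots W_1)^*=(W_lW_l^*)^l+O(m^{l-1}).
$$

For $l=L$ this reads $w^2=m^L+O(m^{L-1})$.

At the end $T$ of the maximal interval, $m\to\infty$. If $T=\infty$, this holds because $m$ eventually grows at least linearly. If $T<\infty$, it holds because a bounded solution could be continued. For large $m$,

$$
(m^{1-L/2})'=-(L-2)\big(1+O(1/m)\big).
$$

Hence $T<\infty$. Integrating from $\tau$ to $T$, and using that $m$ increases, gives $m^{1-L/2}=\hat b^{\,2-L}(1+O(1/m))$. Thus $m=\hat b^2+O(1)$ and $w=\hat b^L+O(\hat b^{L-2})$ near $T$. On the remaining compact interval these bounds hold because $\hat b\ge\kappa$. ∎

### B.3 A Single Task Mode

Consider one mode of the limit flow and drop the index $k$. Put $B=(M\sigma)^{1/L}$. Divide all weights by $B$ and multiply time by $d\sigma B^{L-2}$. The initialization scale becomes $\beta=\alpha/B$.

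Stack the decoders of pathway $a$ as the rows of $U^a$ and its encoders as the columns of $V^a$. We treat these as its last and first layers. Let $X^a=U^aW^a_{L-1}\cdots W_2^aV^a\in\mathbb R^{M\times M}$, and let $J$ be the all-ones matrix. The rescaled dynamics are the gradient flow of

$$
\ell=\frac1{2M}\sum_e\Pi_e(1-Y_e)^2,\qquad Y_e=M\sum_{a:\,e\in E_a}X^a_e .
$$

The original output on route $e$ is $\sigma Y_e$. Pathway $a$ moves along the gradient of $\langle G^a,X^a\rangle$, with $G^a=\Pi^a\odot(J-Y)$ held fixed. Since $\Pi$ is doubly stochastic, $\|G^a\|\le\max_e|1-Y_e|$.

We write $x\lesssim y$ for $x\le Q^{c}y$, where $c$ depends only on $L$. We also put $\Lambda=\log(1/\beta)$.

**Proposition B.4.** *Let $\beta\le Q^{-C}$ with $C=C(L)$ large enough. Let $\dot b=b^{L-1}(1-b^L)$ with $b(0)=\kappa\beta$. For all $t\le\beta^{-L}$:*

1. *$|Y_e-b^L|\lesssim\beta^2\Lambda$ on every route;*
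2. *every layer of every competitor has operator norm $\lesssim\beta$;*
3. *any two rows of $U^0$, and any two columns of $V^0$, differ by $\lesssim\beta$.*

*Proof.*

**Step 1: A reference trajectory with a common clock.** Let $\bar\theta$ have the same initial state as $\theta$, with pathway $a$ moving along $(1-b^L)\nabla\langle\Pi^a,X^a\rangle$. Define the clock

$$
\tau(t)=\beta^{L-2}\int_0^t(1-b^L)\,dt' .
$$

Then $b=\beta\hat b(\tau)$, and $\tau<T$ because $b<1$.

Take a singular value decomposition of each $\Pi^a$. By (P1)–(P3), $\bar\theta$ is a direct sum of chains. The chain with singular value $\lambda$ is in state $\beta\zeta(\lambda\tau)$. One chain, the *leader*, belongs to the shared pathway, has $\lambda=1$ and has uniform singular vectors. All other chains have $\lambda\le1-\varepsilon$, and therefore satisfy the analogue of (2):

$$
\hat b(\lambda\tau)\le\kappa\,\varepsilon^{-1/(L-2)} .
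$$

The leader adds its output to every entry of $\bar Y$. Lemma B.3 and $\kappa\beta\le b<1$ now give the following.

**(R1)** All layers of $\bar\theta$ have squared operator norm at most $b^2+O(\beta^2)$.

**(R2)** The layers of the leader lie within $O(\beta)$ of rank one. The layers of all other chains have norm $\lesssim\beta$.

**(R3)** On every route, $|\bar Y_e-b^L|\lesssim\beta^2b^{L-2}$.

Thus $\bar\theta$ nearly solves the true flow:

$$
|\dot{\bar\theta}+\nabla\ell(\bar\theta)|\lesssim\beta^2b^{L-2}\cdot b^{L-1}. \tag{5}
$$

**Step 2: Tracking until the mode is learned.** Define $t_1$ by $1-b(t_1)^L=\beta^2$. Separating variables gives

$$
t_1=O(\beta^{2-L}),\qquad\int_0^{t_1}b^{L-2}dt=O(\Lambda). \tag{6}
$$

We need a one-sided curvature bound. Consider a pathway whose layers have operator norm at most $s$, and a variation $\delta=(\delta_1,\dots,\delta_L)$ of its layers. Then

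$$
\big|\nabla^2\langle G,X\rangle[\delta,\delta]\big|\le2\|G\|s^{L-2}\sum_{l<l'}|\delta_l||\delta_{l'}|\le(L-1)\|G\|s^{L-2}|\delta|^2 .
$$

The Gauss–Newton part of $\nabla^2\ell$ is positive semidefinite. Hence, if all layers have norm at most $s$,

$$
\nabla^2\ell\succeq-(L-1)\,s^{L-2}\max_e|1-Y_e|\cdot I. \tag{7}
$$

Let $\Delta=|\theta-\bar\theta|$. Consider the maximal initial subinterval of $[0,t_1]$ on which $\Delta\le\beta b^{L-1}$. On the segment between $\theta$ and $\bar\theta$, (R1) and (R3) give

$$
s\le b\big(1+O(\beta^2/b^2+\beta)\big),\qquad \max_e|1-Y_e|\le1-b^L+Q^c\beta .
$$

Using $\dot b=b^{L-1}(1-b^L)$ in (7), we get $\nabla^2\ell\succeq-\nu I$ on this segment, where

$$
\nu=(L-1)\frac{\dot b}{b}+O\Big(\frac{\beta^2\dot b}{b^3}\Big)+Q^{c'}\beta\,b^{L-2}.
$$

The second term has integral $O(1)$. By (6), the third has integral at most $1$ when $C$ is large. Therefore

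$$
\exp\int_{t'}^t\nu=O\Big(\big(b(t)/b(t')\big)^{L-1}\Big).
$$

The upper derivative of $\Delta$ is at most $\nu\Delta+|\dot{\bar\theta}+\nabla\ell(\bar\theta)|$. Grönwall's inequality, (5) and (6) yield

$$
\Delta(t)\lesssim b(t)^{L-1}\beta^2\int_0^tb^{L-2}dt'\lesssim\beta^2\Lambda\,b(t)^{L-1}. \tag{8}
$$

For large $C$ this gives $\Delta\le\frac12\beta b^{L-1}$, so the subinterval is all of $[0,t_1]$. Together with (R2) and (R3), (8) proves the three claims up to time $t_1$. It also shows that $\sqrt{\ell(\theta(t_1))}\lesssim\beta^2\Lambda$.

**Step 3: Geometry near the learned state.** Let $\mathcal B$ be the Hilbert–Schmidt ball of radius $\beta$ around $\bar\theta(t_1)$. Claims 2 and 3 hold throughout $\mathcal B$, and $|J-Y|\lesssim\beta$ there.

In $\mathcal B$, each layer of the shared pathway has norm $O(1)$ and distance $\lesssim\beta$ from rank one. Its second exterior power therefore has norm $\lesssim\beta$. Exterior powers are multiplicative, so $\|X^0\|\,s_2(X^0)\lesssim\beta^L$. Also $\|X^0\|\ge1/2$.

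Let $\hat Y$ be the best rank-one approximation of $MX^0$. Then $|Y-\hat Y|\lesssim\beta^L$, and all entries of $\hat Y$ lie in $[1/2,2]$. Write $\log\hat Y_{ji}=p_j+q_i$. Splitting $p$ and $q$ into constant and mean-zero parts, and using $s_2(\Pi)\le1-\varepsilon$, gives

$$
\sum_{j,i}\Pi_{ji}(p_j+q_i)^2\ge\frac{\varepsilon}{M}\sum_{j,i}(p_j+q_i)^2 .
$$

Consequently $N=J-\hat Y$ satisfies

$$
|N|\lesssim\sqrt\ell+\beta^L,\qquad |N|\lesssim\beta. \tag{9}
$$

Next we find a descent direction. Write $\hat Y=\eta uv^\top$ with unit vectors $u,v$ and $\eta\ge1$. Set

$$
A_1=\eta^{-1}Nvu^\top,\qquad A_2=\eta^{-1}vu^\top N(I-vv^\top).
$$

Then

$$
A_1\hat Y+\hat YA_2=N-(I-uu^\top)J(I-vv^\top).
$$

The last term has norm at most $|N|^2/M$. Indeed, $J$ has rank one, $(I-uu^\top)J=(I-uu^\top)N$, and $J(I-vv^\top)=N(I-vv^\top)$.

Consider the variation $\delta U^0=A_1U^0$, $\delta V^0=V^0A_2$, with all other weights fixed. It has norm $\lesssim|N|$. To first order it changes $Y$ by $J-Y$, up to an error $\lesssim|N|^2+\beta^L$. Hence

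$$
-\langle\nabla\ell,\delta\theta\rangle\ge2\ell-Q^c\sqrt\ell\,\big(|N|^2+\beta^L\big).
$$

By (9), $|N|^2\lesssim\beta(\sqrt\ell+\beta^L)$. So there is $c_1=c_1(L)$ such that, for large $C$, the right side is at least $\ell$ whenever $\sqrt\ell\ge Q^{c_1}\beta^L$. In that case also $|\delta\theta|\lesssim\sqrt\ell$. We conclude that in $\mathcal B$,

$$
\sqrt\ell\ge Q^{c_1}\beta^L\quad\Longrightarrow\quad\sqrt\ell\lesssim|\nabla\ell|. \tag{10}
$$

**Step 4: The plateau.** While the trajectory is in $\mathcal B$ and the hypothesis of (10) holds, we have $|\dot\theta|\lesssim-\frac{d}{dt}\sqrt\ell$. This part of the trajectory has length $\lesssim\beta^2\Lambda$.

Once $\sqrt\ell\le Q^{c_1}\beta^L$, the loss stays below that level. By (4), the further displacement up to time $\beta^{-L}$ is $\lesssim\beta^{L/2}$.

Since $L\ge3$, these two displacements and $\Delta(t_1)$ sum to less than $\beta$ for large $C$. The trajectory therefore stays in $\mathcal B$ on $[t_1,\beta^{-L}]$, which proves claims 2 and 3. On this interval $1-b^L\le\beta^2$, and (9) gives

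$$
|J-Y|\lesssim\sqrt{\ell(\theta(t_1))}+\beta^L\lesssim\beta^2\Lambda .
$$

This proves claim 1. ∎

### B.4 Proof for Theorem 3.1

By Lemma B.2, we may apply Proposition B.4 to each mode $k\le r$ separately. Undoing the rescaling, $b_k=Bb$ solves (1) from $\kappa\alpha$, and $\sigma_kb^L=b_k^L/M$.

The original time $\alpha^{1-L}$ corresponds to the rescaled time $(d_k\sigma_k/\alpha)\beta^{2-L}$. By (6), this lies in $[t_1,\beta^{-L}]$ when $\alpha\le Q^{-C}$ and $C$ is large in terms of $L$ and the task. In particular, $1-b^L\le\beta^2$ at that time.

The factors $B$, $1/B$ and $\sigma_k$ are bounded by powers of $Q$ that depend only on $L$ and the task. The remaining coordinates have zero output and seeds of norm $\alpha$. All assertions of the theorem therefore hold for the limit flow. After increasing $C$ to make the inequalities strict, Lemma B.1 transfers them to finite width. ∎

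## C Proof for Section 4

### C.1 Proof for Theorem 4.1

By Lemma B.1, it suffices to treat the limit flow. Stack $U$ and $V^\top$ into $\Theta$, and write $\widehat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$ for any matrix $G$. Then

$$
\Theta(0)\Theta(0)^\top=\alpha^2I,\qquad\dot\Theta=\widehat G\,\Theta,\qquad G=\Pi\odot(J-F),\qquad F=UV .
$$

Let $\mathcal C$ be the space of circulant matrices with $P^\top=S^{1-K}P$. Equivalently, their coefficients are invariant under $\delta\mapsto K-1-\delta$. This space contains $J$ and $\Pi$. It is closed under entrywise products and under $P\mapsto P(P^\top P)^m$. For $P,P'\in\mathcal C$, both diagonal blocks of $\widehat P\widehat{P'}$ equal $S^{1-K}PP'$, so $\widehat P$ and $\widehat{P'}$ commute.

Let $F(P)$ be the upper right block of $\alpha^2e^{2\widehat P}$. The equation

$$
\dot P=\Pi\odot(J-F(P)),\qquad P(0)=0,
$$

stays in $\mathcal C$, and its solution is supported on the trained routes. By commutativity, $\Theta=e^{\widehat P}\Theta(0)$ solves the flow and $F=F(P)$. This is the hyperbolic parametrization familiar from diagonal models (Woodworth et al., 2020).

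We next bound $x=\|P\|$. We have

$$
\frac{d}{dt}|U|^2=2\langle G,F\rangle=2\langle G,J\rangle-4\mathcal L\le2\langle\dot P,J\rangle .
$$

Integrating gives

$$
\alpha^2\cosh(2x)\le|U|^2\le M\alpha^2+2Mx\le2Me^x .
$$

Thus $x\le R:=\log(4M/\alpha^2)$ at all times. In particular, $P$ exists globally.

Let $m_0=\lceil11R\rceil$. A walk of odd length $m$ in the route graph, started at input $i$, ends in an interval of at most $mK$ outputs. These intervals are nested. So at most $11KR$ outputs are reached by walks of length below $m_0$.

For every other output $j$, the corresponding entry of $\widehat P^{\,m}$ vanishes when $m<m_0$. Therefore

$$
|F_{ji}|\le\alpha^2\sum_{m\ge m_0}\frac{(2R)^m}{m!}\le\sum_{m\ge m_0}\Big(\frac{2eR}{m}\Big)^m\le2^{1-m_0}<\frac14 . \qquad ∎
$$

### C.2 Proof for Theorem 4.2

Constants here may depend on $L$, $h$, $M$ and $\Pi$. Write $\theta(0)=\alpha\xi$, where the law of $\xi$ does not depend on $\alpha$.

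Let $\theta_0$ be the shared pathway and $z_e$ its output on route $e$. Let $\theta_e$ be the active weights of the pathway dedicated to $e$, and let $w_e$ be its output. With $g_e=\Pi_e(1-w_e-z_e)$, we have $\dot\theta_e=g_e\nabla w_e$. Thus $\theta_e$ follows $\theta_e'=\nabla w_e$ in its own clock $\rho_e=\int g_e\,dt$, and $w_e$ is nondecreasing in $\rho_e$.

Fix $R$ large. For $0<c\le1/2$, consider the event

$$
|\xi_0|\le c,\qquad |\xi_e|\le R\ \text{ and }\ w_e(\xi_e)\ge1\ \text{ for all trained }e .
$$

It has positive probability, independent of $\alpha$.

Euler's identity $\langle\theta_e,\nabla w_e\rangle=Lw_e$ and Cauchy–Schwarz show that $w_e/|\theta_e|^L$ is nondecreasing in $\rho_e$. For $\rho_e\ge0$ it follows that

$$
w_e'=|\nabla w_e|^2\ge\frac{L^2w_e^2}{|\theta_e|^2}\ge R^{-2}w_e^{2-2/L}. \tag{11}
$$

As long as $|\theta_0|\le\alpha$, we have $|z_e|\le\alpha^L$. For small $\alpha$, (11) then shows that every $w_e$ enters $[1-\alpha,1+\alpha]$ by time $t_2=C_1\alpha^{2-L}$, and stays there while $|\theta_0|\le\alpha$. The constant $C_1$ does not depend on $c$.

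The loss does not increase, so the residuals are bounded and $\frac d{dt}|\theta_0|\le C_2|\theta_0|^{L-1}$. Choose $c$ small enough that this inequality keeps $|\theta_0|\le2c\alpha\le\alpha$ until $t_2$. At time $t_2$ the loss is then $O(\alpha^2)$.

By (11), there is a clock value $\rho_e^*$ with $w_e(\rho_e^*)=1$. Define

$$
\Psi=\frac{|\theta_0|^2}{2L}+\sum_e\int_{\rho_e^*}^{\rho_e}\big(w_e(\rho)-1\big)\,d\rho .
$$

Each integral is nonnegative by monotonicity. By (11), $\Psi(t_2)=O(\alpha^2)$. Euler's identity for $\theta_0$ gives

$$
\dot\Psi=\sum_eg_e(z_e+w_e-1)=-2\mathcal L\le0 .
$$

Hence $|\theta_0|=O(\alpha)$ for all $t\ge0$. Only the shared pathway is on for untrained routes, so their outputs remain $O(\alpha^L)$. ∎
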